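# A short proof of convergence to Nash equilibrium for learning with monitoring under delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Pal and La introduced a learning rule for asynchronous agents whose actions and payoff information are subject to random delays. They showed that, in an interdependent game with a pure-strategy Nash equilibrium, the rule reaches such an equilibrium with probability one and at a geometric rate. We give a short proof. We exhibit *one fixed pattern* of delays and random draws that forces convergence, whatever has happened before it, and we bound the waiting time for that pattern. The probability estimate does not involve the state of the game.

## 1 Introduction

When agents learn under delays, their current actions and internal states do not describe the whole system. Old messages may still be in transit and may upset an equilibrium after it has been reached. Pal and La [9] showed that their rule, Reduced Simple Experimentation with Monitoring (RSEM), converges in spite of this.

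Their proof follows the system through four stages. Some agent starts to explore, exploration spreads (in one of two ways, depending on whether some agent's information is stale), the agents reach an equilibrium, and the equilibrium survives the messages in transit. This takes five constructions, built from twenty-two auxiliary events. Each construction needs its own probability estimate, conditional on the state of play.

We replace all five by one. Let the exploring agents try every action profile in turn, and repeat this sweep $n$ times, where $n$ is the number of agents. By the pigeonhole principle, either everyone ends up exploring or some sweep recruits no new explorer. In the first case, we offer the agents an equilibrium. In the second, interdependence shows that play has already converged.

These instructions do not depend on the state of play. So there is no need to find an agent who wants to deviate, to separate stale from fresh information, or to estimate the chance that an equilibrium survives. The assumption on the tails of the delays is used once, and we never condition on the agents' actions or states.

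Section 2 discusses earlier work. Sections 3, 4 and 5 recall the game, the delay model and the rule. Section 6 states the results, which are proved from first principles in Appendices A–D.

## 2 Related Literature

The model, the rule and the two theorems are due to Pal and La [9], whose proof is the only earlier one we know. A related synchronous rule, which repeats an action if it is a best reply and recent play has not changed, was studied by Hart and Mas-Colell [4].

Interdependence was used by Young [11], Pradelski and Young [10], and Marden, Young and Pao [5] to spread a searching mood from some agents to all. We keep this idea, which is also the basis of [9]. Yongacoglu et al. [8] likewise enlarge a set of unsatisfied players until it can grow no further, in order to construct paths to mixed equilibria without delays. In [8] and [9], the path to equilibrium is adapted to the starting point.

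Our other tools are classical. An input that drives an automaton to the same state from every starting point is a *reset word* [2, 7]. Our pattern is the analogue with a set of target states. Prescribing lucky coin tosses is the method of Dolev, Israeli and Moran [3]. Splitting a common part off a family of distributions is the Doeblin–Nummelin device [6], and waiting for outdated messages to leave the system is standard in asynchronous computation [1]. Our contribution is the sweep, which turns the convergence of RSEM into a waiting-time problem for a single pattern.

## 3 Learning in games

**A. Finite stage game.** The set of agents is $\mathcal P=\{1,\dots,n\}$. Agent $i$ has a finite action set $\mathcal A_i$ and a payoff function $u_i:\mathcal A\to\mathbb R$, where $\mathcal A=\prod_i\mathcal A_i$. For $J\subseteq\mathcal P$, the profile $(\mathbf b_J,\mathbf a_{-J})$ agrees with $\mathbf b$ on $J$ and with $\mathbf a$ elsewhere.

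An action is a *best reply* to a vector $I\in\mathbb R^{\mathcal A_i}$ if it maximizes $I$. A profile $\mathbf a$ is a pure-strategy Nash equilibrium (PSNE) if each $a_i$ is a best reply to $u_i(\cdot,\mathbf a_{-i})$. Ties are allowed.

**B. Infinitely repeated game.** The profile at time $t\in\{1,2,\dots\}$ is $\mathbf a(t)$. The convergence time is
$$T^*=\inf\{t:\ \mathbf a(t)\text{ is a PSNE and }\mathbf a(t')=\mathbf a(t)\text{ for all }t'\ge t\},$$
with $\inf\emptyset=\infty$.

## 4 System model

Each agent $i$ has a system that computes its payoffs. The agent updates at times $1=T^i_1<T^i_2<\cdots$, and $[T^i_k,T^i_{k+1})$ is its $k$th *cycle*. This cycle has random nonnegative integer delays $D^i_k=\big(X^i_k,Y^i_k,(V^{i,j}_k)_{j\ne i}\big)$, which act as follows.

- The action chosen at $T^i_k$ arrives at system $j\neq i$ at time $T^i_k+V^{i,j}_k$.
- At time $T^i_k+X^i_k$, system $i$ generates the *feedback* vector $u_i(\cdot,\mathbf c_{-i})$. Here $c_j$ is the last action of agent $j$ to have arrived, or an arbitrary default if none has.
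- Agent $i$ receives this vector at $T^i_{k+1}=T^i_k+U^i_k$, where $U^i_k=X^i_k+Y^i_k$.

We write $I_i(t)$ for the last feedback received by agent $i$ up to time $t$, which is initially zero. The assumptions of [9] are the following.

**A1.** The sequences $(D^i_k)_{k\ge1}$, $i\in\mathcal P$, are mutually independent.

**A2.** Almost surely, all delays are finite.

**A3.** Almost surely, $T^i_k+V^{i,j}_k$ is strictly increasing in $k$ for all $i\ne j$.

**A4.** There are $\eta>0$ and an integer $\Delta\ge0$ such that, for all $i$, all $k\ge2$ and all integers $\tau\ge0$,
$$\mathbf P\big[U^i_k\le\Delta+\tau,\ V^{i,j}_k\le\Delta+\tau\text{ for all }j\ne i\ \big|\ U^i_k\ge\tau,\ D^i_1,\dots,D^i_{k-1}\big]\ge\eta$$
whenever the condition has positive probability.

We discard the null sets in A2 and A3. Two conventions are implicit in [9]. First, the randomization used by the rule is independent of the delays. Second, if zero delays make events simultaneous, they are executed in an order in which nothing is received before it is sent. The words "before" and "later" refer to this order, whose choice plays no role.

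## 5 The Algorithm

Fix $p\in(0,1)$ and $0<\delta<1/\max_i|\mathcal A_i|$. Each agent is in state $E$ (Explore) or $C$ (Converged), and $J(t)$ denotes the set of agents in state $E$ at time $t$. Initially $J(1)=\mathcal P$ and $\mathbf a(1)$ has an arbitrary distribution. On receiving feedback, an agent updates first its state and then its action. Both stay fixed between updates.

### 5.1 Action updates

An agent in state $C$ keeps its action. An agent $i$ in state $E$ draws an action from a distribution $q$ with $q(a_i)\ge\delta$ for all $a_i\in\mathcal A_i$. The choice of $q$ may depend on the past.

### 5.2 State dynamics

If the agent's action is not a best reply to the new feedback, its new state is $E$. Otherwise:

- an agent in state $E$ stays there with probability $p$ and moves to $C$ with probability $1-p$;
- an agent in state $C$ stays there if the new feedback equals the previous one, and moves to $E$ if not.

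The rule therefore has the following property.

> **(P)** While an agent remains in state $C$, its action and its last feedback do not change, and the action is a best reply to that feedback.

## 6 Main results

**Assumption 1 (Interdependence).** For every $\mathbf a\in\mathcal A$ and every nonempty $J\subsetneq\mathcal P$, there are $i\notin J$ and $\mathbf b\in\mathcal A$ with $u_i(\mathbf b_J,\mathbf a_{-J})\ne u_i(\mathbf a)$.

**Theorem 6.1.** *Suppose that the game has a PSNE and satisfies Assumption 1, and that A1–A4 hold. Then, under RSEM, $T^*<\infty$ with probability one.*

**Theorem 6.2.** *Suppose in addition that A4 also holds for $k=1$, or just that each $U^i_1$ has a geometrically decaying tail. Then there are $K<\infty$ and $\rho\in(0,1)$ such that, for all $k\ge 1$,*
$$1-\mathbf P[\mathbf a(t)\text{ is a PSNE for all }t\ge k]\ \le\ \mathbf P[T^*>k]\ \le\ K\rho^k.$$
*In particular, $\mathbf E[T^*]<\infty$.*

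*Proof.* Both theorems are proved in Appendix A. ∎

The condition on the first cycle is evidently intended in [9], where A4 is described as excluding heavy tails. The indexing there, however, omits that cycle, and without some such condition the geometric bound is false.

To see this, take two agents with two actions each, who earn $1$ if they match and $0$ otherwise, and start them mismatched. Let $Y^1_1,Y^2_1$ be independent with $\mathbf P[Y^i_1\ge k]=1/k$ for $k\geq1$, and let all other delays equal $1$. The hypotheses of Theorem 6.1 hold, but with probability at least $k^{-2}$ the agents are still mismatched at time $k$.

## 7 Conclusion

RSEM converges because a single finite pattern of delays and draws leads to equilibrium from every history, and this pattern eventually occurs. Interdependence and in-order delivery are needed only for the first fact, which is deterministic. Independence and the tail condition are needed only for the second.

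## A Proof of Theorems 6.1 and 6.2

**Draws.** For every agent $i$ and time $t$, draw in advance:

- a *coin*, equal to $E$ with probability $p$ and to $C$ otherwise;
- a *proposal*, equal to each action in $\mathcal A_i$ with probability $\delta$ and blank otherwise.

These draws are independent of each other and of the delays. When the rule calls for a random state at time $t$, the agent uses its coin. When it calls for a random action, the agent uses its proposal or, if that is blank, samples afresh from $(q-\delta)/(1-\delta|\mathcal A_i|)$. The action then has distribution $q$, so this process is RSEM.

**The pattern.** Put $L=\Delta+1$. A *window* is an integer interval $(t,t+L]$. It is *regular* if, for each agent $i$, the cycle $k$ that contains $t$ satisfies
$$T^i_{k+1}\le t+L\quad\text{and}\quad T^i_k+V^{i,j}_k\le t+L\ \text{ for all }j\ne i.\tag{1}$$
That is, every agent updates in the window, and the action it held at time $t$ has arrived at the other systems by the end of the window.

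For $\mathbf b\in\mathcal A$ and $s\in\{E,C\}$, a window *shows* $(\mathbf b,s)$ if it is regular and, at all its times, each agent $i$ has proposal $b_i$ and coin $s$. A *$(\mathbf b,s)$-phase* consists of four consecutive windows that show $(\mathbf b,s)$. A *sweep* consists of one $(\mathbf b,E)$-phase for each $\mathbf b\in\mathcal A$, consecutively and in a fixed order.

Fix a PSNE $\mathbf a^\star$. A *reset block* is an interval consisting of
$$n\text{ sweeps},\quad\text{then an }(\mathbf a^\star,E)\text{-phase},\quad\text{then an }(\mathbf a^\star,C)\text{-phase}.$$
It has $N=4(n|\mathcal A|+2)$ windows. Whether an interval is a reset block depends only on the delays and the draws.

The first lemma deals with old messages. Call a time $t$ *quiet* if, for every $i$, the vector $I_i(t)$ equals $u_i(\cdot,\mathbf a_{-i}(t))$, and so does every later feedback that $i$ receives before some agent next changes its action.

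**Lemma A.1.** *(i) If the three windows following $t$ are regular and $\mathbf a(\cdot)$ is constant on $[t,t+3L]$, then $t+3L$ is quiet.*

*(ii) If $t$ is quiet and $J(t)=\emptyset$, then $T^*\le t$.*

The second lemma says that the pattern works after any history.

**Lemma A.2.** *If a reset block ends at time $t$, then $T^*\le t$.*

The third bounds the wait for the pattern. Let $\sigma=1$ if A4 also holds for $k=1$, and let $\sigma=\max_iT^i_2$ otherwise. Put
$$\gamma=\big(\delta\min\{p,1-p\}\big)^{nL},\qquad\varepsilon=\eta^n\gamma .$$

**Lemma A.3.** *Let $t\ge1$ and $m\ge0$. The probability that $\sigma\le t$ and that none of the $m$ consecutive intervals of length $NL$ following $t$ is a reset block is at most $(1-\varepsilon^N)^m$.*

Lemmas A.2 and A.3 give
$$\mathbf P[T^*>t+mNL]\le\mathbf P[\sigma>t]+(1-\varepsilon^N)^m.\tag{2}$$
By A2, $\sigma$ is finite, so letting $t,m\to\infty$ proves Theorem 6.1. Under either hypothesis of Theorem 6.2, $\mathbf P[\sigma>t]$ decays geometrically. Taking $t=\lceil k/2\rceil$ and $m=\lfloor (k-t)/(NL)\rfloor$ in (2) proves that theorem. ∎

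## B Proof of Lemma A.1

(i) Let $\mathbf a=\mathbf a(t)$. Since the first window is regular, the action $a_j$ held by agent $j$ at time $t$ arrives at every other system by $t+L$. By A3, no older action of $j$ arrives after it. Hence every feedback that system $i$ generates after $t+L$, and before the next change of action, equals $u_i(\cdot,\mathbf a_{-i})$.

Agent $i$ updates in both the second and the third window, and the feedback received at an update is generated no earlier than the preceding update. So $I_i(t+3L)$ and all later feedback are generated after $t+L$, which proves (i).

(ii) By (P), each $a_i(t)$ is a best reply to $I_i(t)=u_i(\cdot,\mathbf a_{-i}(t))$, so $\mathbf a(t)$ is a PSNE. Take the later updates in order. As long as no action has changed, the updating agent receives the same feedback as before, so it stays in state $C$ and keeps its action. Thus no action ever changes. ∎

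## C Proof of Lemma A.2

Until the last phase of the block, all coins equal $E$, so $J(\cdot)$ can only grow. We use the following observation twice.

> $(*)$ If $(t_0,t_0+4L]$ is a $(\mathbf b,E)$-phase and $J(\cdot)=J$ on $[t_0,t_0+4L]$, then the phase ends at a quiet time with profile $(\mathbf b_J,\mathbf a_{-J}(t_0))$.

Indeed, each $i\in J$ updates in the first window and chooses $b_i$ at every update in the phase, while the other agents keep their actions. So Lemma A.1(i) applies to the last three windows.

**Case 1: after the $n$ sweeps, $J(\cdot)\ne\mathcal P$.** A nondecreasing set that still has fewer than $n$ elements cannot have grown in each of $n$ sweeps. So $J(\cdot)$ equals a fixed set $J\subsetneq\mathcal P$ from the start of some sweep to its end.

Let $\mathbf a$ be the profile at the start of that sweep. By (P), each $i\notin J$ keeps the action $a_i$ and one feedback vector $I_i$ throughout it. Applying $(*)$ to each of its phases gives
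$$u_i(\mathbf b_J,\mathbf a_{-J})=I_i[a_i]\qquad\text{for all }i\notin J\text{ and }\mathbf b\in\mathcal A,\tag{3}$$
where $I_i[a_i]$ is the entry of $I_i$ at $a_i$. The right side does not depend on $\mathbf b$, so Assumption 1 forces $J=\emptyset$. The sweep ends at a quiet time by $(*)$, and Lemma A.1(ii) applies.

**Case 2: after the $n$ sweeps, $J(\cdot)=\mathcal P$.** By $(*)$, the next phase ends at a quiet time with profile $\mathbf a^\star$. Take the updates of the last phase in order. As long as no action has changed, the updating agent $i$ again receives $u_i(\cdot,\mathbf a^\star_{-i})$, to which $a^\star_i$ is a best reply. Its coin is $C$, so it moves to or stays in state $C$ and keeps its action.

Every agent updates in this phase. The phase therefore ends at a quiet time with $J(\cdot)=\emptyset$, and Lemma A.1(ii) applies. ∎

## D Proof of Lemma A.3

Let $\mathcal H_t$ be the $\sigma$-field generated by the coins and proposals up to time $t$ and by the lists $(D^i_\ell:\ T^i_{\ell+1}\le t)$, $i\in\mathcal P$, of delays of completed cycles. These $\sigma$-fields increase with $t$, and $\{\sigma\le t\}\in\mathcal H_t$. Whether $(t,t+L]$ shows a given pair is determined by $\mathcal H_{t+L}$, because (1) requires the cycles it involves to be completed by $t+L$.

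Conditioning on agent $i$'s list at time $t$ means conditioning on the values of $D^i_1,\dots,D^i_{k-1}$, for some $k$, and on the event $U^i_k\ge\tau$. Here $\tau=t+1-T^i_k$ is determined by those values. If $\sigma\le t$, then A4 applies to this $k$. Since $T^i_k+\Delta+\tau=t+L$, it says exactly that (1) holds for agent $i$ with conditional probability at least $\eta$.

By A1 these probabilities multiply over the agents. Independently, the $nL$ coins and $nL$ proposals in the window take the required values with probability at least $\gamma$. Hence, for every pair $(\mathbf b,s)$,
$$\mathbf P\big[(t,t+L]\text{ shows }(\mathbf b,s)\ \big|\ \mathcal H_t\big]\ge\eta^n\gamma=\varepsilon\qquad\text{on }\{\sigma\le t\}.$$

Apply this bound to $N$ windows in succession. On $\{\sigma\le t\}$, each of the $m$ intervals is a reset block with conditional probability at least $\varepsilon^N$, given the $\sigma$-field at its start. Conditioning on the intervals in succession proves the lemma. ∎

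**Remark (constants; not needed for the theorems).** The sweeps make $N$ proportional to $|\mathcal A|$, whereas the construction in [9] uses $O(n)$ windows. If the pattern may depend on play, (2) holds with $N=4(n+2)$.

To see this, replace each sweep by a single $(\mathbf b,E)$-phase, with $\mathbf b$ chosen at its start. If the current set $J$ is nonempty and proper, Assumption 1 lets us choose $\mathbf b$ so that the equality in (3) fails for some $i\notin J$. Otherwise take $\mathbf b=\mathbf a^\star$. Case 1 of Appendix C again forces $J=\emptyset$, so Lemma A.2 still holds.

Let $G_r$ be the event that all windows of the $r$th interval are regular. Each phase uses fresh draws, so, given all the delays, the $m$ intervals all fail with probability at most $\prod_{r\le m}(1-\gamma^N\mathbf 1_{G_r})$. On $\{\sigma\le t\}$, the argument above gives $G_r$ conditional probability at least $\eta^{nN}$ at the start of its interval. Successive conditioning again yields the bound $(1-\varepsilon^N)^m$.
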